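\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[parfill]{parskip}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\maml}{\textsc{maml}\xspace}
\newcommand{\bmm}{\textsc{bi-maml}\xspace}
\newcommand{\ode}{\textsc{ode}\xspace}

\title{Linear Convergence of the MAML ODE in a Single Phase}
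\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Xu, Chen and Karbasi showed that the gradient flow of Model-Agnostic Meta-Learning (\maml) reaches an $\eps$-stationary point in time $\calO(\log\frac1\eps)$ for strongly convex task losses, although the \maml loss need not be convex. Their proof treats large and small gradients by separate arguments. We derive the theorem from one inequality, valid on the whole space, which bounds the optimality gap of the \maml loss by its squared gradient norm. The proof is elementary and never differentiates the \maml loss twice. It gives the original time bounds with an explicit constant, and it replaces six conditions on the step size by two that they imply. Uniqueness of the critical point and the convergence of biphasic \maml follow from the same argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

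Meta-learning uses a collection of past tasks to make a new task easier to learn. In \emph{model-agnostic meta-learning} (\maml), due to \citet{finn2017}, the object being learned is an initialization for gradient descent. Let $f_1,\dots,f_M:\Rd\to\mathbb{R}$ be the task losses, let $p$ be a distribution on the tasks, and write $\E$ for the expectation over $i\sim p$. For a step size $\alpha>0$, the expected loss and the \maml loss are
\begin{equation}\label{eq:losses}
 f(w)\defeq\E f_i(w),\qquad F(w)\defeq\E f_i\big(w-\alpha\nabla f_i(w)\big).
\end{equation}
Training consists of gradient descent on $F$.

The inner gradient step can destroy both convexity and smoothness. \citet{finn2019} showed that $F$ keeps these properties when the task losses are strongly convex, have bounded gradients and Lipschitz Hessians, and $\alpha$ is small. However, no strongly convex function on $\Rd$ has a bounded gradient. \citet{fallah2020} assumed only that the variance of the gradients across tasks is bounded, and obtained $\calO(1/\eps^2)$ iteration complexity for non-convex tasks. \citet{molybog2020} studied when the absence of spurious local minima passes from the tasks to $F$.

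The closest work is that of \citet{xu2021}, who introduced the \maml \ode $\dot w=-\nabla F(w)$. Their main theorem \citep[Theorem~3.6]{xu2021} states that, for strongly convex tasks with bounded gradient variance, the flow reaches $\|\nabla F\|\le\eps$ in time $\calO(\log\frac1\eps)$. Their proof, the only one we know of, has two phases. A differential inequality for $\|\nabla f\|^2$ first brings the flow into a region of small gradients. Bounds on the Hessian of $F$ in that region, together with a proof that the flow stays there, then give the rate. Eight auxiliary statements are used along the way.

This paper shows that one phase is enough. Its contributions are the following.
\begin{itemize}
\item We prove that $F(w)-\inf F\le\frac6\mu\|\nabla F(w)\|^2$ for every $w\in\Rd$, where $\mu$ is the strong convexity constant of the tasks.
\item We deduce the main theorem of \citep{xu2021}, under weaker conditions on $\alpha$, from a single Lyapunov function. The dynamics of $\nabla f$, the Hessian of $F$ and the invariant region are no longer needed. Appendices~\ref{app:pl} and~\ref{app:rate} contain the whole proof and rely only on standard calculus.
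\item As by-products, we recover the uniqueness of the critical point of $F$ and the linear convergence of the biphasic flow of \citep{xu2021}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The argument draws on two well-known ideas, which we recall first.

\paragraph{Gradient domination.}
A differentiable function $F$ is \emph{gradient dominated} if $F-\inf F\le c\|\nabla F\|^2$ for some constant $c$. The condition goes back to \citet{polyak1963} and \citet{loj1963}; see \citet{karimi2016} for a modern account. It does not require convexity. Since $\frac{d}{dt}F=-\|\nabla F\|^2$ along the gradient flow, it forces the optimality gap to decay exponentially.

\paragraph{Convex functions of smooth maps.}
To bound a composition $h\circ U$ from below, one applies the convexity of $h$ and pays for the error in linearizing $U$. This is the usual proof that such compositions are weakly convex when $h$ is Lipschitz; see \citet[Lemma~4.2]{dp2019}. If $h$ is strongly convex and $U$ is a well-conditioned change of variables, then $h\circ U$ is gradient dominated; see \citet[Section~3.2]{fhh2024}. Neither fact applies directly to \eqref{eq:losses}. The task losses are not Lipschitz, each task has its own inner map, and an average of gradient dominated functions need not be gradient dominated.

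\section{Main Results}\label{sec:main}

We first fix the dynamics and state the convergence theorem. We then present the inequality behind it and some further consequences.

\subsection{The MAML ODE}

Let $U_i(w)\defeq w-\alpha\nabla f_i(w)$ be the adaptation map of task $i$, and let $A_i(w)\defeq I_d-\alpha\nabla^2f_i(w)$ be its Jacobian. By the chain rule, the \maml \ode reads
\begin{equation}\label{eq:ode}
 \dot w=-\nabla F(w)=-\E[A_i(w)g_i(w)],\qquad g_i(w)\defeq\nabla f_i(U_i(w)).
\end{equation}
The time it takes to find an $\eps$-stationary point is $T_\eps\defeq\inf\{t\ge0:\|\nabla F(w(t))\|\le\eps\}$. Vector norms are Euclidean, matrix norms are operator norms, and $\log_+x\defeq\log\max\{1,x\}$.

\subsection{Summary of Assumptions, Results, and Techniques}

We work throughout under the assumptions of \citep{xu2021}, with the constants taken uniformly over the tasks.

\begin{assumption}\label{as:convex}
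Each $f_i$ is twice differentiable, $L$-smooth and $\mu$-strongly convex with $\mu>0$. That is, $\mu I_d\preceq\nabla^2f_i(w)\preceq LI_d$ for all $w$.
\end{assumption}

\begin{assumption}\label{as:variance}
For all $w$, we have $\E\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:hessian}
For all $i$, $w$ and $u$, we have $\|\nabla^2f_i(w)-\nabla^2f_i(u)\|\le\kappa\|w-u\|$.
\end{assumption}

Our conditions on the step size are
\begin{equation}\label{eq:step}
 \alpha L\le\frac13\qquad\text{and}\qquad\alpha\kappa\sigma\le\frac{\mu}{27}.
\end{equation}
They make $F$ neither convex nor smooth. For instance, the single task $f_1(w)=w^2+\sin w$ has $\sigma=0$ and satisfies \eqref{eq:step} for every $0<\alpha\le\frac19$. Yet $F''(w)=2\alpha(1-2\alpha)w\cos w+\calO(1)$ is unbounded in both directions.

\begin{theorem}[Linear convergence, proof in Appendix~\ref{app:rate}]\label{thm:main}
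Under Assumptions~\ref{as:convex}--\ref{as:hessian} and \eqref{eq:step}, the \maml \ode has a unique solution on $[0,\infty)$ from any initial point, and
\begin{equation}\label{eq:rate}
 \min_{0\le s\le t}\|\nabla F(w(s))\|\le2e^{-\mu t/16}\,\|\nabla F(w(0))\|\qquad\text{for all }t\ge0.
\end{equation}
Moreover, for every $\eps>0$,
\begin{equation}\label{eq:time}
 T_\eps\le\frac{16}{\mu}\log_+\frac{2\|\nabla f(w(0))\|+4\alpha L\sigma}{\eps}.
\end{equation}
\end{theorem}

A comparison of constants turns this into the main theorem of \citep{xu2021}. That theorem contains a small constant $\iota>0$, which its proof chooses so that $\frac\mu2+\iota\le\mu$. We allow every such value.

\begin{corollary}[Main theorem of Xu, Chen and Karbasi, proof in Appendix~\ref{app:rate}]\label{cor:xck}
Let Assumptions~\ref{as:convex}--\ref{as:hessian} hold, let $0<\iota\le\mu/2$, and let
\begin{equation}\label{eq:old-step}
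\begin{split}
 \alpha<\min\bigg\{&\frac1{2L},\ \frac{\mu^{3/2}}{36\kappa\sigma+28\kappa\sqrt\mu\,\sigma},\ \frac{\mu^{3/2}}{16\sqrt L\,\kappa\sigma+24\kappa\sqrt\mu\,\sigma},\\
 &\sqrt[3]{\tfrac2{15}}\,\mu^{1/3}L^{-5/3},\ \sqrt{\tfrac1{15}}\,\mu^{1/2}L^{-2},\ \sqrt{\tfrac1{15}}\,\mu L^{-2}\bigg\}.
\end{split}
\end{equation}
Then, for every $\eps>0$,
\[
 T_\eps\le
 \begin{dcases}
 \frac{16}\mu\log_+\frac{(5+\frac9{\sqrt\mu})\big(\mu^2\sigma\|\nabla f(w(0))\|^2-\frac{\mu\sigma^3}2\big)}{4\iota\sigma^2\eps}
 &\text{if }\|\nabla f(w(0))\|^2>\frac{\sigma^2}\mu,\\
 \frac{16}\mu\log_+\frac{(5+\frac9{\sqrt\mu})\sigma}{4\eps}&\text{otherwise.}
 \end{dcases}
\]
\end{corollary}

The original statement has $\calO[\cdot]$ around both bounds. Its formulas presuppose $\sigma>0$, whereas Theorem~\ref{thm:main} also covers $\sigma=0$.

\subsection{A Single Phase: Gradient Domination via Linearization}

Theorem~\ref{thm:main} is a short consequence of the following property of the landscape.

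\begin{theorem}[Gradient domination, proof in Appendix~\ref{app:pl}]\label{thm:pl}
Under Assumptions~\ref{as:convex}--\ref{as:hessian} and \eqref{eq:step}, all $w,u\in\Rd$ satisfy
\begin{equation}\label{eq:pl}
 F(w)-F(u)\le2\|\nabla F(w)\|\,\|u-w\|-\frac\mu6\|u-w\|^2\le\frac6\mu\|\nabla F(w)\|^2.
\end{equation}
\end{theorem}

To prove it, we apply the strong convexity of $f_i$ at the adapted points $U_i(w)$ and $U_i(u)$, and then linearize $U_i$ at $w$. Write $r=\|\nabla F(w)\|$ and $\delta=\|u-w\|$. Strong convexity gains $\frac29\mu\delta^2$, and the linearization loses at most
\[
 3(r+\sigma)\cdot\min\Big\{\frac\delta3,\ \frac{\alpha\kappa\delta^2}2\Big\}.
\]
The first factor bounds the average task gradient. The second bounds the linearization error in two ways, because the Jacobian of $U_i$ is both bounded and Lipschitz.

The Hessian estimates of \citep{finn2019,xu2021} correspond to using the quadratic bound alone. The loss then exceeds the gain once $r$ is large, which is why a separate phase was needed. We instead pair $r$ with the linear bound and $\sigma$ with the quadratic one. The first product is $r\delta$, which merely doubles the first-order term. The second is $\frac32\alpha\kappa\sigma\delta^2$, which the gain absorbs at every $w$.

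\subsection{Further Consequences: Unique Minimum and Biphasic MAML}

Nothing in this subsection is needed for the main theorem. The first consequence is the uniqueness assertion of \citep[Theorem~3.10]{xu2021}, with a distance bound added.

\begin{corollary}[Unique global minimum, proof in Appendix~\ref{app:more}]\label{cor:unique}
Under the hypotheses of Theorem~\ref{thm:main}, $F$ has exactly one critical point $w^*$. It is the global minimizer, and $\|w-w^*\|\le\frac6\mu\|\nabla F(w)\|$ for all $w$.
\end{corollary}

The second is that a small gradient stays small if the flow is run past $T_\eps$.

\begin{proposition}[Proof in Appendix~\ref{app:more}]\label{prop:stay}
Under the hypotheses of Theorem~\ref{thm:main}, if $9\alpha\kappa\eps<\mu$, then $\|\nabla F(w(t))\|\le\eps$ for all $t\ge T_\eps$. Under \eqref{eq:old-step}, this applies to every $\eps\le\frac14(5+\frac9{\sqrt\mu})\sigma$.
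\end{proposition}

The last concerns the \bmm \ode of \citep{xu2021}, which follows $\dot w=-\nabla f(w)$ until $\|\nabla f(w)\|\le\eps_0$ and follows \eqref{eq:ode} afterwards. Its guarantee \citep[Theorem~3.7]{xu2021} allows $\alpha L$ up to $\frac12$. Our argument covers that range with larger constants.

\begin{proposition}[Proof in Appendix~\ref{app:more}]\label{prop:bi}
Let Assumptions~\ref{as:convex}--\ref{as:hessian} hold, with $\alpha L\le\frac12$ and $\alpha\kappa\sigma\le\frac\mu{36}$. Then the \bmm \ode reaches $\|\nabla F\|\le\eps$ within time
\[
 \frac1\mu\log_+\frac{\|\nabla f(w(0))\|}{\eps_0}+\frac{600}\mu\log_+\frac{5(\eps_0+\sigma)}{4\eps}.
\]
\end{proposition}

The hypotheses of \citep[Theorem~3.7]{xu2021} give $\alpha\kappa\sigma<\mu/40$, so they imply ours. The bound there is, up to a constant factor, $\frac1\mu$ times the sum of $\log\frac{\|\nabla f(w(0))\|}{\eps_0}$ and $\log\frac{9\eps_0+5\sigma}{4\eps}$, one term for each stage. Proposition~\ref{prop:bi} yields it with each term read as nonnegative.

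\section{Conclusions}

For strongly convex tasks and a step size satisfying \eqref{eq:step}, the \maml loss is gradient dominated on all of $\Rd$, even where it is non-convex. Both the linear convergence of the \maml \ode and the uniqueness of its equilibrium follow from \eqref{eq:pl}. The inequality does not refer to the flow, so it may also be useful for discrete and stochastic versions of \maml. We have not tried to optimize the constants.

\appendix

\section{Proof of Gradient Domination}\label{app:pl}

Let $\bar A_i(w,u)\defeq\int_0^1A_i(w+s(u-w))\,ds$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:ftc}
 U_i(u)-U_i(w)=\bar A_i(w,u)(u-w).
\end{equation}
By Assumption~\ref{as:convex}, the matrices $A_i$ and $\bar A_i$ are symmetric with spectrum in $[1-\alpha L,1]\subseteq[\frac23,1]$. Together with Assumption~\ref{as:hessian}, this gives
\begin{equation}\label{eq:two}
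 \|\bar A_i(w,u)-A_i(w)\|\le\min\Big\{\frac13,\ \frac{\alpha\kappa}2\|u-w\|\Big\}.
\end{equation}
We need one comparison between the gradients. Estimates of this kind appear in \citep{fallah2020} and in \citep[Lemmas~B.3 and~C.1]{xu2021}.

\begin{lemma}\label{lem:compare}
Under Assumptions~\ref{as:convex} and~\ref{as:variance}, if $\alpha L\le\frac13$, then at every point $w$
\[
 \E\|g_i\|\le3(\|\nabla F\|+\sigma)\qquad\text{and}\qquad\|\nabla F\|\le\|\nabla f\|+2\alpha L\sigma.
\]
\end{lemma}

\begin{proof}
Take $u=U_i(w)$ in \eqref{eq:ftc} and divide by $-\alpha$. This gives $g_i=\bar A_i\nabla f_i$, where $\bar A_i=\bar A_i(w,U_i(w))$. Hence $\|g_i\|\le\|\nabla f_i\|$ and $\nabla F=\E[P_i\nabla f_i]$ with $P_i\defeq A_i\bar A_i$. We have $\|P_i\|\le1$ and
\[
 \|P_i-I_d\|=\|A_i(\bar A_i-I_d)+(A_i-I_d)\|\le2\alpha L\le\tfrac23.
\]
Let $S\defeq\E\|\nabla f_i\|$. Assumption~\ref{as:variance} and Jensen's inequality give $\E\|\nabla f_i-\nabla f\|\le\sigma$, so
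\[
 S-\sigma\le\|\nabla f\|=\big\|\nabla F-\E[(P_i-I_d)\nabla f_i]\big\|\le\|\nabla F\|+\tfrac23S.
\]
Thus $\E\|g_i\|\le S\le3(\|\nabla F\|+\sigma)$. For the second claim, take norms in the identity
\[
 \nabla F=\E[P_i]\nabla f+\E[(P_i-I_d)(\nabla f_i-\nabla f)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Put $r=\|\nabla F(w)\|$ and $\delta=\|u-w\|$. By \eqref{eq:ftc} we have $\|U_i(u)-U_i(w)\|\ge\frac23\delta$, so the strong convexity of $f_i$ gives
\[
 f_i(U_i(u))\ge f_i(U_i(w))+\inner{g_i(w)}{\bar A_i(w,u)(u-w)}+\frac{2\mu}9\delta^2.
\]
Replace $\bar A_i(w,u)$ by $A_i(w)$ and average over $i$. Bounding the error by \eqref{eq:two} and Lemma~\ref{lem:compare}, we get
\begin{equation}\label{eq:lower}
 F(u)\ge F(w)+\inner{\nabla F(w)}{u-w}-3(r+\sigma)\min\Big\{\frac\delta3,\frac{\alpha\kappa\delta^2}2\Big\}+\frac{2\mu}9\delta^2.
\end{equation}
The inner product is at least $-r\delta$. The subtracted term is at most $r\delta+\frac32\alpha\kappa\sigma\delta^2$, which is at most $r\delta+\frac\mu{18}\delta^2$ by \eqref{eq:step}. Therefore
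\[
 F(w)-F(u)\le2r\delta-\frac\mu6\delta^2=\frac6\mu r^2-\frac\mu6\Big(\delta-\frac{6r}\mu\Big)^2\le\frac6\mu r^2.\qedhere
\]
\end{proof}

\section{Proof of Linear Convergence}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The field \eqref{eq:ode} is a finite sum of products of Lipschitz maps, so it is locally Lipschitz. It grows at most linearly by Lemma~\ref{lem:compare}. Hence the solution is unique and exists for all time.

Fix $t$, write $r(s)=\|\nabla F(w(s))\|$, and let $m=\min_{0\le s\le t}r(s)$. Theorem~\ref{thm:pl} shows that $\inf F$ is finite and that, on $[0,t]$,
\[
 \calE(s)\defeq F(w(s))-\inf F+\frac2\mu m^2\le\frac8\mu r(s)^2.
\]
Thus $\calE'=-r^2\le-\frac\mu8\calE$ on $[0,t]$, and so
\[
 \frac2\mu m^2\le\calE(t)\le e^{-\mu t/8}\calE(0)\le\frac8\mu e^{-\mu t/8}r(0)^2.
\]
This is \eqref{eq:rate}. It gives $T_\eps\le\frac{16}\mu\log_+\frac{2r(0)}\eps$, and \eqref{eq:time} follows from the second claim of Lemma~\ref{lem:compare}.
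\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xck}]
The second entry of \eqref{eq:old-step} gives $\alpha\kappa\sigma<\mu/28$. Since $\mu\le L$, the last entry gives $\alpha L<1/\sqrt{15}<5/16$. So \eqref{eq:step} holds and $4\alpha L\le\frac54$. Put $K=\frac14(5+\frac9{\sqrt\mu})\sigma$ and $x=\sqrt\mu\,\|\nabla f(w(0))\|/\sigma$. The numerator in \eqref{eq:time} is at most
\[
 \Big(\frac{2x}{\sqrt\mu}+\frac54\Big)\sigma\le K\max\{1,x\}.
\]
For $x\le1$ this is the second bound. For $x>1$, the argument of the logarithm in the first bound equals $\frac K\eps\cdot\frac\mu\iota(x^2-\frac12)$, and $\frac\mu\iota(x^2-\frac12)\ge2x^2-1\ge x$.
\end{proof}

\section{Proof of the Further Consequences}\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
With $w$ fixed, \eqref{eq:pl} shows that $F(u)\to\infty$ as $\|u\|\to\infty$. So $F$ has a global minimizer $w^*$, and $\nabla F(w^*)=0$. Adding the first inequality of \eqref{eq:pl} for the pairs $(w,w^*)$ and $(w^*,w)$ gives
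\[
 \frac\mu3\|w-w^*\|^2\le2\|\nabla F(w)\|\,\|w-w^*\|.
\]
This proves the distance bound, which rules out any other critical point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stay}]
Consider the open set $\Omega=\{w:9\alpha\kappa\|\nabla F(w)\|<\mu\}$, which contains $w(T_\eps)$. For $w\in\Omega$ we have $\frac32\alpha\kappa(\|\nabla F(w)\|+\sigma)\le\frac\mu6+\frac\mu{18}=\frac{2\mu}9$. So \eqref{eq:lower} gives $F(u)\ge F(w)+\inner{\nabla F(w)}{u-w}$ for all $u$. Adding two such inequalities shows that $\inner{\nabla F(u)-\nabla F(w)}{u-w}\ge0$ for $u,w\in\Omega$.

Let $[T_\eps,t_1)$ be the maximal interval starting at $T_\eps$ on which $w(t)\in\Omega$. Then $\frac d{dt}\|w(t+h)-w(t)\|^2\le0$ whenever $t$ and $t+h$ lie in it. Thus $\|w(t+h)-w(t)\|/h$ is nonincreasing in $t$. Letting $h\downarrow0$, we find that $\|\nabla F(w(t))\|$ is nonincreasing on $[T_\eps,t_1)$. If $t_1$ were finite, continuity would give $\|\nabla F(w(t_1))\|\le\eps$. Then $w(t_1)\in\Omega$, contradicting maximality.

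For the last claim, the second entry of \eqref{eq:old-step} says that $16\alpha\kappa K<\mu$, where $K=\frac14(5+\frac9{\sqrt\mu})\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bi}]
We keep the notation of Appendices~\ref{app:pl} and~\ref{app:rate} and recompute the constants. The spectra of $A_i$ and $\bar A_i$ now lie in $[\frac12,1]$, so
\[
 \|P_i-\tfrac9{16}I_d\|=\big\|(A_i-\tfrac34I_d)\bar A_i+\tfrac34(\bar A_i-\tfrac34I_d)\big\|\le\tfrac7{16}.
\]
Hence $\frac9{16}(S-\sigma)\le\frac9{16}\|\nabla f\|\le r+\frac7{16}S$, which gives $\E\|g_i\|\le S\le8r+\frac92\sigma$. In \eqref{eq:two} the constant $\frac13$ becomes $\frac12$, and $\|U_i(u)-U_i(w)\|\ge\frac12\delta$. The proof of Theorem~\ref{thm:pl} therefore yields
\[
 F(w)-F(u)\le r\delta+\Big(8r+\frac92\sigma\Big)\min\Big\{\frac\delta2,\frac{\alpha\kappa\delta^2}2\Big\}-\frac\mu8\delta^2
 \le5r\delta-\frac\mu{16}\delta^2\le\frac{100}\mu r^2.
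\]
We also have $r\le S\le\|\nabla f\|+\sigma$, so the \maml \ode again has a global solution. Along it, $\calE=F-\inf F+\frac{200}\mu m^2$ satisfies $\calE\le\frac{300}\mu r^2$ on $[0,t]$. As in Appendix~\ref{app:rate}, this gives $m^2\le\frac32e^{-\mu t/300}r(0)^2$, and so $m\le\frac54e^{-\mu t/600}r(0)$.

In the first stage of the \bmm \ode,
\[
 \frac d{dt}\|\nabla f\|^2=-2\inner{\nabla f}{\nabla^2f\,\nabla f}\le-2\mu\|\nabla f\|^2,
\]
so this stage lasts at most $\frac1\mu\log_+\frac{\|\nabla f(w(0))\|}{\eps_0}$. The second stage starts with $r\le\eps_0+\sigma$. It therefore reaches $r\le\eps$ within a further time $\frac{600}\mu\log_+\frac{5(\eps_0+\sigma)}{4\eps}$.
\end{proof}

\end{document}
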